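# A near-quadratic algorithm solving integer generalized isotonic median regression and fused lasso problems with a prescribed total

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the parameters to be estimated are counts, the estimates should be integers, and they often have to add up to a known total. Hochbaum and Lu solve generalized isotonic median regression (GIMR), with $n$ variables and $q$ breakpoints, in time $O(q\log n)$, and they observe that integrality costs nothing extra. We ask what integrality costs when the total is prescribed. Rounding then fails, since the integer optimum can be at distance $\Omega(n)$ from the continuous one. We present a deterministic algorithm for bounded integer variables that uses $O((q+n^2)\log n)$ arithmetic operations, whatever the total and the ranges of the variables. Within this bound it returns optimal solutions for all feasible totals among $2n+1$ consecutive ones. The algorithm splits a solution into its even and its odd thresholds, solves for the first half recursively, and obtains the second half from the first by one sweep along the path. A randomized extension, for tabulated deviation functions, handles graphs of bounded treewidth and one convex budget constraint with small integer slopes. We also show that a near-linear algorithm, even for weighted isotonic median regression with a prescribed total, would give an $\tilde O(n^{3/2})$ algorithm for $(\min,+)$-convolution.

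**Key words.** isotonic median regression, fused lasso, integer partitions, knapsack constraint, proximity, $(\min,+)$-convolution

**AMS subject classifications.** 90C10, 90C27, 90C39, 62G08

## 1. Introduction

In many estimation problems the unknowns are the sizes of the parts of a whole whose size is known. The degrees of a graph add up to twice the number of edges, and the sizes of households add up to the population. An ordered or piecewise constant fit to noisy observations of such sizes should be integral and should have the right sum.

The GIMR objective of Hochbaum and Lu [9] is

$$F(x)=\sum_{i=1}^n f_i(x_i)+\sum_{i=1}^{n-1}d_{i,i+1}(x_i-x_{i+1})_+ +\sum_{i=1}^{n-1}d_{i+1,i}(x_{i+1}-x_i)_+ .$$

The deviation functions $f_i$ are convex and piecewise linear, and the separation coefficients $d$ are nonnegative. We study integer GIMR with a prescribed total:

$$\text{(T-GIMR)}\qquad \min F(x)\quad\text{s.t.}\quad \sum_{i=1}^n c_ix_i=B,\qquad \ell_i\le x_i\le u_i,\quad x_i\in\mathbb Z. \tag{1.1}$$

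Here $B,c_i,\ell_i,u_i$ are integers and $n\ge 2$. The main case is $c=\mathbf 1$. Let $q\ge n$ be the number of breakpoints of all the $f_i$, counting the ends of their ranges, and let

$$U=\max\{1,\max_i(u_i-\ell_i)\},\qquad W=\max\Big\{n,\sum_i|c_i|\Big\}.$$

Thus $W=n$ in the main case.

Without the equation, the integer problem is as easy as the continuous one [9, Remark 6.3]. With it, the two have very different solutions. Take $n=2m+1$, $c=\mathbf 1$, $f_i(x_i)=|x_i|$, wide ranges, and $B=\lfloor m/2\rfloor$. Use large separation coefficients to force the first $m+1$ variables to a common value $a$ and the other $m$ to a common value $b$, with no penalty between the two groups. Every continuous optimum has $0\le a,b\le 1/2$. Every integer solution of $(m+1)a+mb=B$ has $a\equiv B\pmod m$, and hence $|a|\ge\lfloor m/2\rfloor$.

### 1.1. Special cases of T-GIMR and applications

**Models with order constraints.** If $d_{i+1,i}=0$ and $d_{i,i+1}>\sum_j(\max f_j-\min f_j)$ for all $i$, then (1.1) enforces $x_1\le\dots\le x_n$ whenever this is feasible. For $c=\mathbf 1$ and ranges $[0,B]$, the problem is to minimize a separable convex function over the partitions of $B$ into at most $n$ parts. The simplest instance is weighted isotonic median regression:

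$$\text{(T-SIMR)}\qquad \min\sum_i\omega_i|x_i-a_i|\quad\text{s.t.}\quad x_1\le\dots\le x_n,\quad \sum_i x_i=B,\quad x\in\mathbb Z^n. \tag{1.2}$$

Isotonic regression is used to denoise sorted degree sequences released under differential privacy [7]. The equation in (1.2) makes such a fit agree with a given number of edges.

**Models with separation terms.** Symmetric coefficients give fused lasso problems, for example

$$\text{(T-FL)}\qquad \min\sum_i\omega_i|x_i-a_i|+\lambda\sum_i|x_i-x_{i+1}|\quad\text{s.t.}\quad \sum_i x_i=B,\quad x\in\mathbb Z^n. \tag{1.3}$$

**Models with a budget.** The equation may be replaced by a convex inequality. One example is the bound $\sum_i|x_i-x_{i+1}|\le B$ from the original fused lasso [17]. Another is the trust region $\sum_i|x_i-\bar x_i|\le B$ in integer optimal control with total variation regularization [16].

### 1.2. Best algorithms for related problems

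**No side constraint.** Hochbaum's threshold theorem [8] reduces the problem on any graph to minimum cuts, one for each threshold. On a path it leads to the $O(q\log n)$ algorithm of [9]; see also [12]. A side constraint couples the thresholds, so the cuts can no longer be chosen independently.

**One side constraint.** Severitt and Manns [16] solve the trust region problem on a path, with linear deviations, by a shortest path computation in time $O(nBU^2)$. Here $B$ may be as large as $nU$. They also allow gaps in the set of admissible values, and show that the problem is then NP-hard. The corresponding dynamic program for (1.1) records a position, a value, and a partial sum. For $c=\mathbf 1$ it can be implemented in time $O(n^2U^2)$. Even with the proximity bound of section 6, this is $O(n^4)$.

On general graphs, Yang, Leyffer, and Bakenhus [19] treat the budgeted integer problem by an augmentation heuristic. Yang [18] gives a simplex method for a continuous version.

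In the isotonic case with $c=\mathbf 1$, each threshold selects a suffix of the path. The problem is then a multiple-choice knapsack problem with $N=O(nU)$ items of weight at most $n$. Recent algorithms solve this in time $O(N+n^4)$ [15], or $\tilde O(N+n^{3.5})$ with randomization [21]. We have not found an earlier treatment of (1.1) with running time independent of $U$ and $B$.

**Origins of the techniques.** Halving a solution and combining the halves by $(\min,+)$-convolution is the method of Jansen and Rohwedder [10] for integer linear programs without upper bounds; see also [1]. There, both halves solve the same problem. For bounded variables and few constraints, see [3]. In (1.1) the halves solve different problems, and $n-1$ separation terms couple the variables. Our main contribution is the sweep that turns solutions for one half into solutions for the other.

Letting the transitions of a dynamic program depend on a stored solution is in the spirit of witness propagation [5]. Our proximity bound combines a standard inequality of discrete convex analysis [14] with the reordering argument of Eisenbrand and Weismantel [6].

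### 1.3. Summary of results

Table 1 lists the algorithmic results. In the last two rows the deviation functions are given by tables of values, each variable ranges over consecutive integers, and the answer is correct with probability at least $1-1/n$.

**Table 1.** *Comparison of complexities.*

| Problem | Algorithm here | Earlier methods |
|---|---|---|
| T-GIMR, $c=\mathbf 1$ | $O((q+n^2)\log n)$ | $O(q+n^2U^2)$, dynamic programming |
| Isotonic case, $c=\mathbf 1$ | $O((q+n^2)\log n)$ | $\tilde O(q+nU+n^{3.5})$, via [21] |
| T-GIMR, integer $c$ | $O(q\log n+W^2\log W)$ | $O(q+nWU^2)$, dynamic programming |
| Path, $\ell_1$ trust region | $O(nU+n^2\log n\log(nU))$ | $O(nBU^2)$ [16] |
| Bounded treewidth, $c=\mathbf 1$ or $\ell_1$ trust region | $O(nU+n^2\log n\log(nU))$ | |

For $c=\mathbf 1$, one run of the path algorithm solves (1.1) for every total from $B-n$ to $B+n$. When these totals are feasible and $q=O(n^2)$, the running time is therefore within a factor $O(\log n)$ of the size of the output.

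For a single total we give a reduction from $(\min,+)$-convolution. It indicates that the bound $O(q\log n)$ is unlikely to survive the constraint. It does not show that our exponent 2 is optimal.

### 1.4. Overview

Section 2 fixes notation, section 3 recalls the threshold theorem, and section 4 outlines the method. Section 5 gives the algorithm for tabulated deviation functions, and section 6 removes its dependence on $U$. Section 7 treats bounded treewidth and budgets. Section 8 contains the reduction, and section 9 concludes. Appendix A computes a Lagrange multiplier needed in section 6.

## 2. Notation and preliminaries

Arithmetic operations, comparisons, and rounding have unit cost. The notation $\tilde O$ hides polylogarithmic factors, including those in the magnitude of the input numbers.

Let $X$ be the set of integer vectors with $\ell\le x\le u$. We call $c\cdot x$ the *total* of $x$. An integer $t$ is *feasible* if it is the total of some $x\in X$. A vector is *$t$-optimal* if it minimizes $F$ among the vectors of $X$ with total $t$. Floors and ceilings of vectors are taken coordinatewise, and $e_k$ is the $k$th unit vector.

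Put $g_i(s)=d_{i,i+1}(-s)_++d_{i+1,i}(s)_+$, so that

$$F(x)=\sum_i f_i(x_i)+\sum_i g_i(x_{i+1}-x_i).$$

Terms involving $g_0$ or $g_n$ are read as zero. Each $g_i$ satisfies

$$g_i(a+b)\le g_i(a)+g_i(b),\quad\text{with equality if } ab\ge0. \tag{2.1}$$

Every convex function $\phi$ satisfies

$$\phi(s+a)+\phi(s+b)\le\phi(s)+\phi(s+a+b)\quad\text{if } ab\ge0. \tag{2.2}$$

A *deviation-separation function* on a graph is a sum of convex node terms $f_i(x_i)$ and of edge terms $g(x_j-x_i)$, with each $g$ of the above form. The *slopes* of $f_i$ are the numbers $\sigma_i(\alpha)=f_i(\alpha)-f_i(\alpha-1)$ for integers $\ell_i<\alpha\le u_i$. They are nondecreasing in $\alpha$. If they are strictly increasing, we call $f_i$ *strictly convex*.

We sometimes add $\varepsilon$ times a secondary objective to $F$, for a sufficiently small $\varepsilon>0$. This is implemented by storing costs as pairs and comparing them lexicographically. An optimum of the perturbed problem is an optimum of the original one.

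**Lemma 2.1.** *In time $O(n\log n)$ the variables can be translated so that $0\le\ell_i\le u_i\le nU$ for all $i$, while each separation term keeps its form up to an additive constant.*

*Proof.* Let $A$ be the set of integers in $\bigcup_i(\ell_i,u_i]$, and let $\psi(s)=|\{\alpha\in A:\alpha\le s\}|$. Then $0\le\psi\le nU$, and $\psi$ is a translation on each range $[\ell_i,u_i]$. These translations are found by sorting the endpoints.

The number $(x_i-x_j)_+$ counts the integers $\alpha$ with $x_j<\alpha\le x_i$. Those in $A$ number $(\psi(x_i)-\psi(x_j))_+$. For $\alpha\notin A$ the condition is equivalent to $u_j<\alpha\le\ell_i$, which does not depend on $x$. ∎

## 3. Review of the threshold theorem

Fix an integer $\alpha$. Call a set $S$ of nodes *admissible* if it contains every $i$ with $\alpha\le\ell_i$ and no $i$ with $\alpha>u_i$. Its cut value is

$$C_\alpha(S)=\sum_{i\in S:\ \ell_i<\alpha}\sigma_i(\alpha)+\sum_i g_i\big(\mathbf 1_S(i+1)-\mathbf 1_S(i)\big).$$

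For $x\in X$ we have

$$F(x)=\sum_i f_i(\ell_i)+\sum_{\alpha}C_\alpha(\{i:x_i\ge\alpha\}). \tag{3.1}$$

**Theorem 3.1** (Hochbaum [8]; see [9, section 3 and Remark 6.3]). *Each $C_\alpha$ has a largest admissible minimizer $S_\alpha$, and $S_\alpha\supseteq S_{\alpha+1}$. The vector $x$ defined by $\{i:x_i\ge\alpha\}=S_\alpha$ for all $\alpha$ minimizes $F$ over $X$.*

## 4. Overview of the algorithm

Write $x=\lfloor x/2\rfloor+\lceil x/2\rceil$. The lower half records the even thresholds that $x$ reaches, and the upper half records the odd ones. By (3.1), the cost of $x$ splits accordingly into two GIMR objectives, $F^0$ and $F^1$. If $x$ is optimal for its total, then each half is optimal for its own total. The totals of the halves differ by at most $W$, so only $O(W)$ totals matter for each half.

Solving both halves recursively would create a subproblem for every threshold. We instead solve only $F^0$ recursively, and then change $F^0$ into $F^1$ one node at a time. At step $k$ we follow the *hybrid* of $x$, which takes its first $k$ coordinates from the upper half and the others from the lower half.

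Consecutive hybrids differ by 0 or 1 in a single coordinate. Moreover, each hybrid is optimal for an intermediate objective that depends on $x$ only through the parity of $x_k$. It therefore suffices to keep $O(W)$ vectors at each step and to try two continuations of each.

## 5. Halving-Algorithm

In this section each $f_i$ is given by a table of its values at the integers of its range. For real $\beta$ let

$$J(\beta)=\{t\in\mathbb Z:|t-\beta|\le W\}.$$

A *solution table* for $(F,\beta)$ holds one $t$-optimal vector for each feasible $t\in J(\beta)$. The rest of the section proves the following result.

**Theorem 5.1.** *For tabulated convex deviation functions on a path, a solution table for $(F,B)$ can be computed in time $O(nU+W^2\log(nU))$.*

We first apply Lemma 2.1, adjusting $B$ accordingly. We then add $\varepsilon x_i^2$ to each $f_i$, so that all deviation functions are strictly convex.

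### 5.1. Splitting the objective

Let $X^0$ be the integer box with corners $\lfloor\ell/2\rfloor$ and $\lfloor u/2\rfloor$. Let $X^1$ be the one with corners $\lceil\ell/2\rceil$ and $\lceil u/2\rceil$. On their respective ranges define

$$f_i^0(a)=\sum_{\substack{\ell_i<\alpha\le 2a\\ \alpha\text{ even}}}\sigma_i(\alpha),\qquad f_i^1(b)=f_i(\ell_i)+\sum_{\substack{\ell_i<\alpha\le 2b-1\\ \alpha\text{ odd}}}\sigma_i(\alpha).$$

The slopes of these functions are subsequences of the slopes of $f_i$. Hence they inherit convexity and strict convexity. Let $F^0$ on $X^0$ and $F^1$ on $X^1$ be the objectives with these deviation functions and with the original separation terms.

**Lemma 5.2.** *Let $a$ and $b$ be in the ranges of $f_i^0$ and $f_i^1$. Then $\ell_i\le a+b\le u_i$ and*

$$f_i(a+b)\le f_i^0(a)+f_i^1(b).$$

*Equality holds if $b-a\in\{0,1\}$. If $f_i$ is strictly convex, it holds only in that case.*

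*Proof.* The bounds follow from $\lfloor s/2\rfloor+\lceil s/2\rceil=s$. Subtract $f_i(\ell_i)$ from both sides of the inequality. The right side becomes a sum of slopes at $a+b-\ell_i$ distinct thresholds. The left side becomes the sum of the slopes at the first $a+b-\ell_i$ thresholds, and these slopes are the smallest.

The two sets of thresholds coincide exactly when they contain equally many even numbers. This means $a=\lfloor(a+b)/2\rfloor$, that is, $b-a\in\{0,1\}$. If the sets differ and the slopes are strictly increasing, the inequality is strict. ∎

The maps $s\mapsto\lfloor s/2\rfloor$ and $s\mapsto\lceil s/2\rceil$ are nondecreasing. Thus the two halves of $x$ never have increments of opposite signs across an edge. Lemma 5.2 and (2.1) now give

$$F(v+w)\le F^0(v)+F^1(w)\quad(v\in X^0,\ w\in X^1),\qquad F(x)=F^0(\lfloor x/2\rfloor)+F^1(\lceil x/2\rceil). \tag{5.1}$$

### 5.2. Hybrids and the exchange property

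For $0\le k\le n$, the $k$th hybrid of $x\in X$ is

$$z^k(x)=\big(\lceil x_1/2\rceil,\dots,\lceil x_k/2\rceil,\lfloor x_{k+1}/2\rfloor,\dots,\lfloor x_n/2\rfloor\big).$$

It lies in the box $X_k$ that takes its first $k$ ranges from $X^1$ and the others from $X^0$. For $z\in X_k$ and $p\in\{0,1\}$ define

$$H_{k,p}(z)=\sum_{i\le k}f_i^1(z_i)+\sum_{i>k}f_i^0(z_i)+\sum_{i\ne k}g_i(z_{i+1}-z_i)+g_k(z_{k+1}-z_k+p).$$

In particular, $H_{0,p}=F^0$ and $H_{n,p}=F^1$.

**Lemma 5.3** (exchange). *Let $x$ be $t$-optimal, let $z=z^k(x)$, and let $p=x_k\bmod 2$, with $p=0$ if $k=0$. Suppose that $z'\in X_k$ satisfies*

$$c\cdot z'=c\cdot z\quad\text{and}\quad H_{k,p}(z')\le H_{k,p}(z).$$

*Then $x'=x-z+z'$ is $t$-optimal, and $z^k(x')=z'$.*

*Proof.* Let $r=x-z$. This vector consists of lower halves up to position $k$ and of upper halves after it. Put

$$R=\sum_{i\le k}f_i^0(r_i)+\sum_{i>k}f_i^1(r_i)+\sum_{i\ne k}g_i(r_{i+1}-r_i)+g_k(r_{k+1}-r_k-p).$$

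If $0<k<n$, the two arguments of $g_k$ are

$$z_{k+1}-z_k+p=\lfloor x_{k+1}/2\rfloor-\lfloor x_k/2\rfloor,\qquad r_{k+1}-r_k-p=\lceil x_{k+1}/2\rceil-\lceil x_k/2\rceil.$$

So for every $k$, the sum $H_{k,p}(z)+R$ has exactly the terms of $F^0(\lfloor x/2\rfloor)+F^1(\lceil x/2\rceil)$. It therefore equals $F(x)$.

By Lemma 5.2, $x'=z'+r$ lies in $X$, and its total is $t$. Apply that lemma at every node and (2.1) at every edge. On edge $k$ the shifts $+p$ and $-p$ cancel. We obtain

$$F(x')\le H_{k,p}(z')+R\le H_{k,p}(z)+R=F(x).$$

Hence $x'$ is $t$-optimal, and every inequality used is an equality. By strict convexity and Lemma 5.2, $z'_i$ is the upper half of $x'_i$ for $i\le k$ and its lower half for $i>k$. ∎

### 5.3. The complete Halving-Algorithm

For $k\ge1$, the list $L_k$ has one cell for each pair $(s,p)\in J(\beta/2)\times\{0,1\}$. Of the vectors offered to it, the cell $(s,p)$ keeps one with least $H_{k,p}$. Ties are broken arbitrarily.

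```
Halving-Algorithm(F, β)
output: a solution table T for (F, β)
begin
1   if X = {0} then return {0} if 0 ∈ J(β), and the empty table otherwise;
2   L_0 := Halving-Algorithm(F^0, β/2);
3   for k := 1, ..., n:
4       for each z in L_{k-1} and each p in {0,1}:
5           z' := z + p·e_k;
6           if z' ∈ X_k and c·z' ∈ J(β/2) then offer z' to cell (c·z', p) of L_k;
7   for each t in J(β):
8       among v in L_0 and w in L_n with c·v + c·w = t, minimize F^0(v) + F^1(w);
9       if such a pair exists then T[t] := v + w;
10  return T;
end
```

**Lemma 5.4.** *Suppose that $L_0$ is a solution table for $(F^0,\beta/2)$. For every feasible $t\in J(\beta)$ and every $k$, there is a $t$-optimal $x$ with $z^k(x)\in L_k$.*

*Proof.* Let $x$ have total $t$. Each coordinate of a hybrid of $x$ is within $1/2$ of $x_i/2$. Hence

$$|c\cdot z^k(x)-\beta/2|\le W/2+|t-\beta|/2\le W. \tag{5.2}$$

We use induction on $k$. For $k=0$, take any $t$-optimal $x$. By (5.2), $L_0$ contains a vector $z'$ that minimizes $F^0$ among the vectors with the same total as $z^0(x)$. By Lemma 5.3, $z'=z^0(x')$ for a $t$-optimal $x'$.

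Now let $x$ be $t$-optimal with $z^{k-1}(x)\in L_{k-1}$, and let $p=x_k\bmod2$. Then $z^k(x)=z^{k-1}(x)+pe_k$. By (5.2), this vector is offered to the cell $(c\cdot z^k(x),p)$. The vector that the cell keeps satisfies the hypothesis of Lemma 5.3. So it is the $k$th hybrid of a $t$-optimal vector. ∎

*Proof of Theorem 5.1.* Correctness follows by induction on the recursion. Let $t\in J(\beta)$ be feasible. By Lemma 5.4, $L_n$ contains $\lceil x/2\rceil$ for a $t$-optimal $x$. By (5.2), $L_0$ contains a vector with the same total as $\lfloor x/2\rfloor$ and no larger value of $F^0$. The minimum in line 8 is therefore at most $F(x)$. By (5.1), the vector stored in line 9 is $t$-optimal. If $t$ is infeasible, no pair exists.

For the running time, the vectors of $L_k$ are stored implicitly. The record of $z$ holds its total, its bit, its value, and the coordinate $z_k$. It also points to its predecessor in $L_{k-1}$ and to its ancestor in $L_0$. The ancestor supplies the coordinates after position $k$.

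If $z\in L_{k-1}$ has bit $p'$, then

$$H_{k,p}(z+pe_k)=H_{k-1,p'}(z)+f_k^1(z_k+p)-f_k^0(z_k)+g_{k-1}(z_k-z_{k-1}+p)-g_{k-1}(z_k-z_{k-1}+p').$$

Membership in $X_k$ has to be checked only in coordinate $k$. Thus each offer takes constant time, and the sweep takes $O(nW)$. Line 8 examines $O(W^2)$ pairs in all. Writing out the selected vectors by following pointers takes $O(nW)$.

Since $W\ge n$, each call costs $O(W^2)$, apart from the recursion and the tabulation of $F^0$ and $F^1$. The recursion has depth $O(\log(nU))$, because initially $0\le u_i\le nU$. At depth $j$ every range has at most $U/2^j+2$ points. All the tabulations therefore take $O(nU+n\log(nU))$. ∎

## 6. Extending Halving-Algorithm to arbitrary ranges

We now locate a box of width $O(W)$ that contains the solutions we want. For $x,y\in X$, let $D=\|x-y\|_\infty$ and define the *layers* $\eta^1,\dots,\eta^D$ of $x-y$ by

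$$\eta_i^h=\begin{cases}\operatorname{sign}(x_i-y_i)&\text{if }|x_i-y_i|\ge h,\\0&\text{otherwise.}\end{cases}$$

The layers are nonzero, they sum to $x-y$, and $|c\cdot\eta^h|\le W$.

**Lemma 6.1.** *Let $F$ be a deviation-separation function on any graph, and let $\eta$ be the sum of any set of layers of $x-y$. Then $x-\eta$ and $y+\eta$ lie in $X$, and*

$$F(x-\eta)+F(y+\eta)\le F(x)+F(y).$$

*Proof.* Let $\delta=x-y$. We have $\eta_i=\psi(\delta_i)$, where $\psi(s)$ is $\operatorname{sign}(s)$ times the number of selected indices $h\le|s|$. Both $\psi(s)$ and $s-\psi(s)$ are nondecreasing on $\mathbb Z$ and vanish at 0. Hence both new vectors lie between $x$ and $y$ in each coordinate.

At node $i$, apply (2.2) with $s=y_i$, $a=\eta_i$, and $b=\delta_i-a$. At edge $ij$, apply it with $s=y_j-y_i$, $a=\eta_j-\eta_i$, and $b=\delta_j-\delta_i-a$. In both cases $ab\ge0$ by monotonicity. Summing gives the inequality. ∎

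**Lemma 6.2** (proximity). *Let $y$ be optimal for its own total. If $t$ is feasible and $|t-c\cdot y|\le2W$, then some $t$-optimal $x$ has $\|x-y\|_\infty\le4W$.*

*Proof.* Choose a $t$-optimal $x$ nearest to $y$ in the $\ell_1$ norm. The numbers $c\cdot\eta^h$ lie in $[-W,W]$, and their sum lies in $[-2W,2W]$.

Order them as follows. As long as possible, take a nonnegative number when the running sum is at most 0, and a negative number when it is positive. This keeps the running sum in $[-W,W]$. When the rule can no longer be followed, the remaining numbers all have one sign, and the running sum moves monotonically to its final value. Thus all $D+1$ partial sums are integers in $[-2W,2W]$.

If $D>4W$, two partial sums coincide. Then a nonempty set of layers has a sum $\eta$ with $c\cdot\eta=0$. The optimality of $y$ gives $F(y+\eta)\ge F(y)$, so $F(x-\eta)\le F(x)$ by Lemma 6.1. Hence $x-\eta$ is $t$-optimal and nearer to $y$, a contradiction. ∎

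The example in section 1, with $y=0$, shows that the order of this bound cannot be improved for $c=\mathbf 1$.

**Lemma 6.3.** *Suppose that $\min_X c\cdot x\le B\le\max_X c\cdot x$. In time $O(q\log n+n^2)$ one can find a vector $y$ that is optimal for its own total and has $|c\cdot y-B|\le W$.*

*Proof.* Let $F_\theta(x)=F(x)-\theta\,c\cdot x$. Every minimizer of $F_\theta$ over $X$ is optimal for its own total. Within the stated time, Appendix A finds a number $\theta$ and two minimizers $y^-,y^+$ of $F_\theta$ with $c\cdot y^-\le B\le c\cdot y^+$.

For real $h\ge0$, let $y(h)$ be $y^-$ plus the vector $y^+-y^-$ with its coordinates clipped to $[-h,h]$. For integer $h$, this adds the first $h$ layers of $y^+-y^-$. So $y(h)$ minimizes $F_\theta$, by Lemma 6.1 applied to $F_\theta$.

The function $c\cdot y(h)$ is continuous and piecewise linear, with breakpoints at the numbers $|y_i^+-y_i^-|$ and slopes in $[-W,W]$. It runs from $c\cdot y^-$ to $c\cdot y^+$. Evaluate it at 0 and at its breakpoints, and find by interpolation an $h$ with $c\cdot y(h)=B$. Then $y=y(\lfloor h\rfloor)$ has the required properties. ∎

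**Theorem 6.4.** *T-GIMR (1.1) is solved deterministically in time $O(q\log n+W^2\log W)$, which is $O((q+n^2)\log n)$ for $c=\mathbf 1$. In the same time one obtains a $t$-optimal solution for every feasible $t$ with $|t-B|\le W$.*

*Proof.* If $B$ lies outside the interval of Lemma 6.3, replace it by the nearest endpoint. No feasible total leaves $J(B)$. Compute $y$ by Lemma 6.3, and intersect each range with $[y_i-4W,y_i+4W]$. By Lemma 6.2, the smaller box contains a $t$-optimal vector for every feasible $t\in J(B)$.

Tabulating the deviation functions on this box takes $O(q+nW)$. Theorem 5.1, with $U\le8W$, completes the computation in time $O(W^2\log W)$. ∎

## 7. Extension to bounded treewidth and convex budgets

Let $F$ and $G$ be deviation-separation functions on the same graph and the same box, with tabulated node terms. Assume that every term of $G$ is integer valued. Let $E$ be the set of terms, one for each node and one for each edge. For $e\in E$, let $W_e$ be the largest absolute slope of the term $G_e$. In this section we put

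$$W(A)=\sum_{e\in A}W_e\quad(A\subseteq E),\qquad W=\max\{n,W(E)\}.$$

For $G(x)=c\cdot x$ the earlier value of $W$ can be used. On a graph of bounded treewidth, both budgets of section 1.1 have $W=O(n)$.

**Theorem 7.1.** *Suppose that the treewidth is bounded by a constant. Consider minimizing $F$ over $X$ subject to $G(x)\le B$, or, if $G$ is linear, subject to $G(x)=B$. A randomized algorithm solves either problem in time $O(nU+W^2\log n\log(nU))$, with success probability at least $1-1/n$.*

Write $a\preceq b$ for $a\le b$ in the first problem and for $a=b$ in the second. Apply Lemma 2.1, and subtract constants so that the node terms of $G$ vanish at the lower bounds. Adjust $B$ accordingly.

Split every node term of $F$ and $G$ as in section 5.1. Both halves of an edge term are the term itself. Then

$$F_e(v+w)\le F_e^0(v)+F_e^1(w),\qquad G_e(v+w)\preceq G_e^0(v)+G_e^1(w), \tag{7.1}$$

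with equality when $v=\lfloor x/2\rfloor$ and $w=\lceil x/2\rceil$. In that case we also have

$$|G_e^1(w)-G_e^0(v)|\le2W_e. \tag{7.2}$$

Indeed, for a node the difference is an alternating sum of a monotone sequence in $[-W_e,W_e]$. For an edge, the two arguments differ by at most 1.

The pair $(F^0,G^0)$ satisfies the same assumptions as $(F,G)$. We keep the same slope bounds $W_e$ for it.

### 7.1. Hybrids on clusters

For $A\subseteq E$, let $V(A)$ be the set of variables occurring in its terms, and let $\partial A=V(A)\cap V(E\setminus A)$.

An *$A$-hybrid* consists of an inner part $w$ on $V(A)$, within the ranges of $X^1$, and an outer part $v$ on $V(E\setminus A)$, within the ranges of $X^0$. We require that $w_i-v_i\in\{0,1\}$ on $\partial A$, and call this binary vector the *pattern*. The *cost* of the hybrid is

$$\sum_{e\in A}F_e^1(w)+\sum_{e\notin A}F_e^0(v).$$

Its *usage* is the same expression with $G$ in place of $F$. The $A$-hybrid of $x$ is given by the restrictions of $\lceil x/2\rceil$ and $\lfloor x/2\rfloor$.

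Call $x$ *dominant* if $F(x')>F(x)$ for every $x'\ne x$ in $X$ with $G(x')\preceq G(x)$.

**Lemma 7.2.** *Let $x$ be dominant, and let its $A$-hybrid have usage $s$. Every other $A$-hybrid with the same pattern and with usage $s'\preceq s$ has strictly larger cost. In particular, $\lfloor x/2\rfloor$ is dominant for $(F^0,G^0)$.*

*Proof.* Let the other hybrid have inner part $w'$ and outer part $v'$. Define

$$x'_i=w'_i+\lfloor x_i/2\rfloor\ \text{ on } V(A),\qquad x'_i=v'_i+\lceil x_i/2\rceil\ \text{ on } V(E\setminus A).$$

The definitions agree on $\partial A$ because the patterns agree. Moreover, $x'\in X$ and $x'\ne x$.

By (7.1), $G(x')-G(x)\preceq s'-s\preceq0$, so $F(x')>F(x)$. Again by (7.1), the difference of the two costs is at least $F(x')-F(x)$. The last claim is the case $A=\emptyset$. ∎

A graph of treewidth $\kappa=O(1)$ has a rooted binary tree decomposition of width at most $3\kappa+2$ and depth $O(\log n)$, computable in linear time [2]. Assign each term to a bag containing its variables. At each bag, merge the sets of terms of its two subtrees, and then add its own terms one at a time.

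This gives a binary hierarchy of $O(n)$ subsets of $E$, called *clusters*. Its leaves are the single terms, its top is $E$, and its depth is $O(\log n)$. Every boundary $\partial A$ lies in a bag, and so has constant size.

### 7.2. Computing the dominant vectors

**Lemma 7.3.** *Given $\beta$, one can deterministically compute, in time $O(nU+W^2\log n\log(nU))$, a list of vectors of $X$ that contains every dominant $x$ with $|G(x)-\beta|\le2W$. The listed vectors have distinct values of $G$, all within $2W$ of $\beta$.*

*Proof.* The case $X=\{0\}$ is immediate. Otherwise, compute recursively the list $\Lambda$ for $(F^0,G^0,\beta/2)$.

Fix a dominant $x$ with $|G(x)-\beta|\le 2W$. By (7.2), the usage of each of its hybrids is within $W$ of $G(x)/2$, and hence within $2W$ of $\beta/2$. Together with Lemma 7.2, this shows that $\lfloor x/2\rfloor\in\Lambda$. Also by (7.2), for disjoint $A$ and $A'$ the usages of the two hybrids of $x$ differ by at most $2W(A\cup A')$.

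Each cluster has one cell for every pattern and every integer usage within $2W$ of $\beta/2$. The cell keeps the cheapest hybrid offered to it. The outer part of every stored hybrid is the restriction of a vector of $\Lambda$, called its *ancestor*. We fill the cells from the leaves upward.

- For a single term $e$, take every $v\in\Lambda$ as the ancestor, with every inner part $w$ such that $w-v$ is binary on $V(\{e\})$.
- For a cluster with children $A$ and $A'$, take every pair of stored hybrids whose usages differ by at most $2W(A\cup A')$ and whose inner parts agree on $V(A)\cap V(A')$. Join the inner parts, and use the ancestor of the first hybrid.

A candidate is offered if it is a hybrid and its usage is in range.

We claim that every cluster keeps the hybrid of $x$. At a leaf this hybrid is offered, because $\lfloor x/2\rfloor\in\Lambda$. At an internal cluster, the children keep the hybrids of $x$ by induction. The ancestor of the first agrees with $\lfloor x/2\rfloor$ on $V(E\setminus A)$, which contains $V(E\setminus(A\cup A'))$. So the hybrid of $x$ is offered again. In both cases, Lemma 7.2 shows that it is kept.

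The cluster $E$ therefore keeps $\lceil x/2\rceil$. For each integer $t$ within $2W$ of $\beta$, minimize $F^0(v)+F^1(w)$ over $v\in\Lambda$ and $w$ stored at $E$, subject to $G^0(v)+G^1(w)=t$. Output $v+w$ if $G(v+w)=t$. For $t=G(x)$, (7.1) gives $F(v+w)\le F(x)$ and $G(v+w)\preceq G(x)$. Hence $v+w=x$.

For the running time, precompute the outer cost and outer usage of every vector of $\Lambda$ for every cluster. This takes $O(nW)$. A stored hybrid holds its inner cost, its inner usage, its inner values on the boundary, and pointers to its ancestor and its two constituents. Since

$$V(A)\cap V(A')\subseteq\partial A\cap\partial A'\quad\text{and}\quad\partial(A\cup A')\subseteq\partial A\cup\partial A',$$

each candidate is processed in constant time.

A cluster $A$ examines $O(W(1+W(A)))$ candidates, and each term lies in $O(\log n)$ clusters. One level of the recursion therefore takes $O(nW+W^2\log n)$, including the final pairing. The depth and the cost of tabulation are as in Theorem 5.1. ∎

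*Proof of Theorem 7.1.* Assume that the problem is feasible. We first isolate an optimum, as in [11]. Add $\varepsilon\rho\cdot x$ to $F$, with the $\rho_i$ independent and uniform in $\{1,\dots,n^2U\}$.

Fix all coordinates of $\rho$ except $\rho_i$. The minimum of $\rho\cdot x$ over the original optimal solutions is a concave piecewise linear function of $\rho_i$ with at most $U$ breakpoints. Two minimizers can differ in coordinate $i$ only if $\rho_i$ is a breakpoint. By a union bound, the perturbed problem has a unique optimum $x^*$ with probability at least $1-1/n$. Such an optimum is dominant. From now on, $F$ denotes the perturbed objective.

For the equation, Lemma 7.3 with $\beta=B$ lists $x^*$. For the inequality, run the procedure a second time, with $G$ replaced by 0 and $\beta=0$. If $x^*$ is the unique minimizer of $F$ over $X$, the second run lists it.

Otherwise $F$ has a minimizer $y\ne x^*$ over $X$. Let $\eta$ be a layer of $x^*-y$. By Lemma 6.1, $F(x^*-\eta)\le F(x^*)$, so $x^*-\eta$ violates the budget. Subtracting $\eta$ changes $G$ by at most $2W$. Hence $B-2W<G(x^*)\le B$, and the first run lists $x^*$.

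We return the best feasible vector listed, and report infeasibility if there is none. ∎

## 8. A reduction from $(\min,+)$-convolution

The $(\min,+)$-convolution of two sequences $a,b$ is the sequence with entries $\min_{i+j=k}(a_i+b_j)$. In the associated *upper bound test*, we are given integer sequences $a,b,r$ indexed by $0,\dots,m$. We must decide whether $a_i+b_j\le r_{i+j}$ whenever $i+j\le m$.

Cygan et al. [4] show that an algorithm for this test with running time $T(m)$ gives an algorithm for convolution with running time $\tilde O(m\,T(\sqrt m))$.

**Theorem 8.1.** *The upper bound test reduces in linear time to T-SIMR (1.2), and also to T-FL (1.3), with $n=3m+4$, nonnegative integer weights, and observations in $\{0,1,2,3\}$. Consequently, an $\tilde O(n^\gamma)$ algorithm for either problem, with $\gamma\ge1$, gives an $\tilde O(n^{1+\gamma/2})$ algorithm for $(\min,+)$-convolution of integer sequences.*

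*Proof.* Put $A_1(k)=-a_k$, $A_2(k)=-b_k$, and $A_3(k)=r_{m-k}$. The test asks whether

$$\min\{A_1(k_1)+A_2(k_2)+A_3(k_3):\ k_1+k_2+k_3=m,\ k_h\ge 0\} \tag{8.1}$$

is nonnegative.

The path consists of four *anchors*, with observations $0,1,2,3$ in this order, separated by three blocks of $m$ nodes. For the $k$th node from the right in block $h$, let $\delta=A_h(k)-A_h(k-1)$. Give this node weight $|\delta|$. Give it observation $h-1$ if $\delta\ge0$, and $h$ otherwise. Raising its value from $h-1$ to $h$ then changes its deviation by exactly $\delta$.

Let $\lambda$ be one more than the sum of these weights. Give each anchor weight $4\lambda$, and set $B=4m+6$.

Call an integer vector *regular* if it is nondecreasing and matches the observations at the anchors. In block $h$, a regular vector has value $h$ on the last $k_h$ nodes and value $h-1$ on the others. Its total is $B$ exactly when $k_1+k_2+k_3=m$. Its deviation is less than $\lambda$, and equals $\sum_hA_h(k_h)$ plus a known constant. In T-FL it also pays $3\lambda$ for separation.

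A vector that misses an anchor costs at least $4\lambda$. A vector that matches the anchors but is not nondecreasing is infeasible for T-SIMR, and pays at least $5\lambda$ in T-FL. So in both problems every optimum is regular, and the optimal value determines (8.1). ∎

Truly subquadratic algorithms for integer $(\min,+)$-convolution have recently been announced; the preprint [20] records the exponent $1.834$. Theorem 8.1 therefore gives no quadratic lower bound. It does show that an $O(q\log n)$ algorithm for T-GIMR would lower that exponent to $3/2$.

## 9. Concluding remarks

A prescribed total destroys the independence of the thresholds on which the algorithms of [8, 9] rest. The nesting of the threshold sets survives, and it makes the even and the odd thresholds carry almost the same solution. This suffices to solve integer GIMR with a prescribed total in time $O((q+n^2)\log n)$. The results here are theoretical, and we have not implemented the algorithms.

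Two questions remain. The first is whether a single total can be handled in truly subquadratic time when $q=O(n)$. Faster convolution speeds up line 8 of Halving-Algorithm, but not the sweep. The second is whether the unweighted versions of (1.2) and (1.3) are easier, since the reduction of section 8 uses large weights.

## Appendix A. Computing the Lagrange multiplier

We find the number $\theta$ and the vectors $y^-,y^+$ used in Lemma 6.3. The method is Megiddo's parametric search [13], applied to the divide-and-conquer form of Hochbaum's algorithm [8, 12].

### A.1. A fixed multiplier

Let $b_1<\dots<b_Q$ be the floors and ceilings of all breakpoints, including the ends of the ranges. Then $Q\le2q$. This list, and the values of the $f_i$ at their breakpoints, are computed once in time $O(q\log n)$.

For $F_\theta$, the cut function $C_\alpha$ and its admissible sets are the same for all integers $\alpha\in(b_{j-1},b_j]$. Hence the minimizer of Theorem 3.1 takes its values in the list.

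We locate all its coordinates by simultaneous binary search. Each node holds an interval of indices, initially $[1,Q]$. Any two of these intervals are equal or disjoint, and nodes with equal intervals form a *group*. In one phase, every interval $[a,a']$ with $a<a'$ is split into $[a,j-1]$ and $[j,a']$, where $j=\lceil(a+a')/2\rceil$. A node of the group goes to the upper part exactly when it lies in $S_{b_j}$.

Membership in $S_{b_j}$ is already known for all nodes outside the group. With these memberships fixed, the part of $S_{b_j}$ inside the group is the largest minimizer of the resulting binary problem.

The problems of all groups together form one binary problem on the path, with costs on nodes and edges. Its coefficients are found in time $O(n\log q)$. We solve it by multiplying $2\times2$ matrices over $(\min,+)$ along a balanced binary tree and tracing back. Ties are broken in favor of more ones, which selects the largest minimizer. This takes $O(n)$ comparisons, arranged in $O(\log n)$ rounds of independent comparisons.

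There are $O(\log q)$ phases. A run for a fixed $\theta$ thus takes time $O(n\log^2q)$ and has $O(\log q\log n)$ rounds. Every comparison that depends on $\theta$ is between two affine functions of $\theta$.

### A.2. The search

Simulate this algorithm for an unspecified $\theta$ in an open interval $(\theta^-,\theta^+)$, initially the whole line. In each round, compute and sort the roots of the $O(n)$ comparisons. While the interval contains a root, run the algorithm of A.1 at the median of the roots inside it. If the resulting minimizer has total at most $B$, that root becomes $\theta^-$. Otherwise it becomes $\theta^+$. Store the minimizer with the endpoint.

After $O(\log n)$ runs, every comparison of the round has a constant outcome on the interval, and the simulation continues. It ends with a vector $y^\circ$ that minimizes $F_\theta$ throughout the final interval. By continuity, $y^\circ$ also minimizes $F_\theta$ at each finite endpoint. There are three cases.

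- If $c\cdot y^\circ=B$, take $y^-=y^+=y^\circ$ and any $\theta$ in the interval.
- If $c\cdot y^\circ<B$, then $\theta^+$ is finite. Otherwise $y^\circ$ would maximize $c\cdot x$ over $X$, contrary to the assumption on $B$. Take $\theta=\theta^+$ and $y^-=y^\circ$, and let $y^+$ be the minimizer stored at $\theta^+$.
- If $c\cdot y^\circ>B$, argue symmetrically with $\theta^-$.

The search takes time $O(n\log^3q\log^2n)$. Since $q\ge n$ and $n\log^5q\le n^2+\log^{10}q$, this is $O(n^2+q)$. Together with the preprocessing, the total is $O(q\log n+n^2)$.
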